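# A SHORT CONVERGENCE PROOF FOR REGULARIZED QUADRATIC MINIMIZATION ON AN APPROXIMATELY GIVEN ELLIPSOID

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jaćimović, Krnić and Obradović on the regularization of a solvable least squares problem on an ellipsoid in a Hilbert space, when both operators and the right-hand side contain small errors. Convergence under an a priori parameter choice, and the rate under a power source condition, follow from one inequality. It is obtained by testing the regularized problem with a scalar multiple of the exact solution. One condition on the regularizing functions is misprinted in the original paper. We use its corrected form and show that the theorem is false with the printed one.

*MSC (2010):* 47A52, 49K40, 65J20

*Key words:* ill-posed problems, ellipsoidal constraint, regularization, source condition

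## 1 Introduction

Let $A:H\to F$ and $B:H\to G$ be bounded linear operators between real Hilbert spaces, let $f\in F$ and $r>0$. Consider the problem

$$J(u)=\tfrac12\|Au-f\|^2\to\min,\qquad u\in U=\{u\in H:\|Bu\|\le r\}. \tag{1.1}$$

Its solution set $U_*$ is closed and convex. We assume that $U_*\ne\emptyset$ and denote by $u_*$ the normal solution, that is, the element of $U_*$ of least norm. The available data are bounded linear operators $A_\eta$, $B_\sigma$ and an element $f_\delta$ with

$$\|A-A_\eta\|\le\eta,\qquad \|B-B_\sigma\|\le\sigma,\qquad \|f-f_\delta\|\le\delta, \tag{1.2}$$

where the levels $\eta,\sigma,\delta>0$ are small.

Jaćimović, Krnić and Obradović [3, Theorem 2] obtained convergence and an error estimate for methods built from a variant of the regularizing functions of [8]. Their argument passes through an auxiliary regularized problem on the exact ellipsoid. The convergence theorem for that problem is quoted from another work of theirs. The two regularized problems are then compared by bounding their Lagrange multipliers, and the dependence of the solution on the multiplier is studied by differentiation. The same authors treat convex constraints in [4]. Only the abstract and opening of [4] were available to us, so our comparison of proofs refers to [3].

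The proof below needs neither the auxiliary problem and its convergence theorem, nor the multiplier bounds, nor the differentiation. If $u_*$ lies on the boundary of $U$, we rescale it onto the boundary of the perturbed ellipsoid. The vector $B_\sigma^*B_\sigma u_*$ is an outer normal there, and it is within $O(\sigma)$ of $B^*Bu_*$. Hence the fixed multiplier of the exact problem is the only one that enters the estimates.

The ingredients are classical. Adding optimality conditions and passing to weak limits is the usual technique for constrained Tikhonov regularization; see [6], [2, Section 5.4] and, for perturbed operators, [7, Proposition 2.3]. Approximating a point together with a normal at that point is the idea behind graph convergence of monotone operators [1].

Besides basic Hilbert space theory and the spectral theorem, we use only the Kuhn–Tucker theorem [5, Section 8.3], in the following form. *If $L$ is a bounded linear operator, $r>0$, and a differentiable convex function $\Phi$ attains its minimum over $\{x:\|Lx\|\le r\}$ at $u$, then $\Phi'(u)+\lambda L^*Lu=0$ for some $\lambda\ge0$, with $\lambda=0$ if $\|Lu\|<r$.* In particular, we can fix $\lambda\ge0$ such that

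$$A^*(Au_*-f)+\lambda B^*Bu_*=0,\qquad \lambda=0\ \text{ if }\ \|Bu_*\|<r. \tag{1.3}$$

## 2 Regularization Method

Let $a>0$ be a fixed bound for $\|A_\eta\|^2$, and let $\beta,p_0>0$. The method is generated by Borel functions $g_\alpha$, $\alpha>0$, which for $t\in[0,a]$ satisfy

$$1-tg_\alpha(t)\ge0,\qquad \frac1{t+\beta\alpha}\le g_\alpha(t)\le\frac1{\beta\alpha}, \tag{2.1}$$

$$t^q(1-tg_\alpha(t))\le\gamma_q\alpha^q,\qquad 0\le q\le p_0, \tag{2.2}$$

with constants $\gamma_q$. The $m$ times iterated Tikhonov method, $m\ge1$, is an example with $\beta=1/m$ and $p_0=m$. In [3] the denominator $t+\beta\alpha$ is printed as $1+\beta\alpha$. The remark at the end of Section 3 shows that this must be corrected.

Put

$$\mu=\beta\alpha,\qquad S=A_\eta^*A_\eta,\qquad T=g_\alpha(S)^{-1},\qquad Q=\frac{T-S}{\mu},\qquad \|x\|_\alpha^2=\frac{\langle Tx,x\rangle}{\mu}.$$

Condition (2.1) says exactly that $\max\{t,\mu\}\le 1/g_\alpha(t)\le t+\mu$. Therefore $\|T\|\le a+\mu$ and

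$$\|x\|\le\|x\|_\alpha,\qquad \|A_\eta x\|\le\sqrt\mu\,\|x\|_\alpha,\qquad 0\le Q\le I,\qquad I-Q\le S/\mu. \tag{2.3}$$

For $\rho>0$, the strongly convex function $\frac12\langle Tu,u\rangle-\langle A_\eta^*f_\delta,u\rangle$ has a unique minimizer $w$ on $\{u:\|B_\sigma u\|\le\rho\}$. It is the point of this set characterized by

$$\langle Tw-A_\eta^*f_\delta,\,u-w\rangle\ge0\qquad\text{whenever }\ \|B_\sigma u\|\le\rho. \tag{2.4}$$

The *regularized solution* $w_\alpha$ corresponds to $\rho=r$. Other radii will account for an inexact computation of $w_\alpha$.

From now on $\alpha\le1$, and $\eta,\delta,\sigma$ lie below a threshold determined by the exact problem. The letter $C$ denotes constants independent of $\alpha$, $\rho$, the error levels and the approximate data. We write

$$\Delta=\frac{\eta+\sigma}{\alpha}+\frac{\delta}{\sqrt\alpha}.$$

**Lemma 2.1.** *Assume (1.2) and (2.1), and let $w$ solve (2.4) with $|\rho-r|\le(\eta+\delta+\sigma)/r$. Then there is a number $\theta$ with $|\theta-1|\le C\sqrt\alpha\,\Delta$ such that $e=w-\theta u_*$ satisfies*

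$$\|e\|_\alpha^2\le-\langle Qu_*,e\rangle+C\Delta\|e\|_\alpha. \tag{2.5}$$

**Proof.** Take $\theta=1$ if $\|Bu_*\|<r$, and $\theta=\rho/\|B_\sigma u_*\|$ if $\|Bu_*\|=r$. The numbers $\|B_\sigma u_*\|$ and $\|Bu_*\|$ differ by at most $\sigma\|u_*\|$. So, for small error levels, $\theta$ is well defined, $\|B_\sigma(\theta u_*)\|\le\rho$, and

$$|\theta-1|\le C(\eta+\delta+\sigma)\le C\sqrt\alpha\,\Delta.$$

We have

$$\langle Tw-A_\eta^*f_\delta,e\rangle\le0,\qquad \lambda\langle B_\sigma u_*,B_\sigma e\rangle\le0.$$

The first inequality is (2.4) with $u=\theta u_*$. The second is trivial if $\|Bu_*\|<r$, since then $\lambda=0$. Otherwise it follows from $\langle B_\sigma u_*,B_\sigma w\rangle\le\rho\|B_\sigma u_*\|=\theta\|B_\sigma u_*\|^2$.

Add the two inequalities and substitute $Tw=Te+(\theta-1)Tu_*+Su_*+\mu Qu_*$. This gives

$$\mu\|e\|_\alpha^2\le-\mu\langle Qu_*,e\rangle-\langle z,e\rangle+\langle f_\delta-f,A_\eta e\rangle+(1-\theta)\langle Tu_*,e\rangle,$$

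where $z=A_\eta^*(A_\eta u_*-f)+\lambda B_\sigma^*B_\sigma u_*$. By (1.2) and (1.3), $\|z\|\le C(\eta+\sigma)$. By (2.3), the last three terms are at most

$$C(\eta+\sigma)\|e\|_\alpha,\qquad \delta\sqrt\mu\,\|e\|_\alpha,\qquad |\theta-1|\,\|T^{1/2}u_*\|\sqrt\mu\,\|e\|_\alpha,$$

respectively. Each of these is at most $C\mu\Delta\|e\|_\alpha$, and division by $\mu$ gives (2.5). ∎

## 3 Algorithm and Rate of Convergence

For $t\ge0$ let

$$s_\alpha(t)=(T+tB_\sigma^*B_\sigma)^{-1}A_\eta^*f_\delta,$$

and let $\varepsilon\ge0$ be a tolerance. If $\|B_\sigma s_\alpha(0)\|\le r$, the algorithm returns $v_\alpha=s_\alpha(0)$, which equals $w_\alpha$. Otherwise it returns $v_\alpha=s_\alpha(t_\alpha)$, where $t_\alpha>0$ is chosen so that at least one of the following holds:

$$\|v_\alpha-w_\alpha\|\le\varepsilon, \tag{3.1}$$

$$r^2-(\eta+\delta+\sigma)<\|B_\sigma v_\alpha\|^2\le r^2. \tag{3.2}$$

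Such a choice exists, because in this case the Kuhn–Tucker theorem gives $w_\alpha=s_\alpha(t_0)$ with $t_0>0$ and $\|B_\sigma w_\alpha\|=r$.

In [3], condition (3.1) is a standing assumption, and the convergence statement also imposes (3.2), written there with $B$. Thus the algorithm of [3] is covered by the case (3.1). Under (3.2) one may take $\varepsilon=0$ below.

The source condition is needed only to estimate the term $\langle Qu_*,e\rangle$ in (2.5).

**Lemma 3.1.** *Assume (1.2), (2.1) and (2.2). If $u_*=|A|^ph_*$, where $h_*\in H$, $|A|^p=(A^*A)^{p/2}$ and $0<p\le2p_0-1$, then*

$$|\langle Qu_*,x\rangle|\le C\bigl(\alpha^{p/2}+\eta^{p/(p+2)}\bigr)\|x\|_\alpha,\qquad x\in H.$$

**Proof.** Split $u_*=S^{p/2}h_*+(|A|^p-S^{p/2})h_*$. By the spectral theorem, (2.1), and (2.2) with $q=p/2$ and $q=(p+1)/2$,

$$\mu\|T^{-1/2}QS^{p/2}\|^2\le\sup_{0\le t\le a}\frac{t^p(1-tg_\alpha(t))^2}{\mu g_\alpha(t)}\le\sup_{0\le t\le a}\Bigl(t^p+\frac{t^{p+1}}{\mu}\Bigr)(1-tg_\alpha(t))^2\le C\alpha^p.$$

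Hence $|\langle QS^{p/2}h_*,x\rangle|\le C\alpha^{p/2}\|x\|_\alpha$.

By (2.3), it remains to show that $\||A|^p-S^{p/2}\|\le C\eta^\nu$ for $\nu=p/(p+2)$. Sharper bounds are well known [8], but this one follows directly from the binomial series. Put $M=a+\|A\|^2$, $X=I-A^*A/M$ and $Y=I-S/M$. Since $0\le X,Y\le I$,

$$\|X^k-Y^k\|\le\min\{1,k\|X-Y\|\}\le(Ck\eta)^\nu.$$

Expand $(I-X)^{p/2}$ and $(I-Y)^{p/2}$. As $\binom{p/2}{k}=O(k^{-1-p/2})$ and $\nu<p/2$, we obtain

$$\||A|^p-S^{p/2}\|\le M^{p/2}\sum_{k\ge1}\Bigl|\binom{p/2}{k}\Bigr|(Ck\eta)^\nu\le C\eta^\nu.\qquad∎$$

**Theorem.** *Let $r>0$ and $U_*\neq\emptyset$, assume (1.2) and (2.1), and let $v_\alpha$ be given by the algorithm above.*

*(a) If $\eta,\delta,\sigma,\varepsilon\to0$ and $\alpha$ is chosen so that $\alpha\to0$ and $(\eta+\delta^2+\sigma)/\alpha\to0$, then $\|v_\alpha-u_*\|\to0$.*

*(b) Assume also (2.2). Let $u_*=|A|^ph_*$ with $h_*\in H$ and $0<p\le2p_0-1$, and let $\alpha=d(\eta+\delta)^{2/(p+2)}$ with a constant $d>0$. Then, for all sufficiently small $\eta,\delta,\sigma$,*

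$$\|v_\alpha-u_*\|\le C\Bigl[(\eta+\delta)^{\frac p{p+2}}+\frac\sigma\alpha\Bigr]+\varepsilon. \tag{3.3}$$

Since $\alpha\ge d\delta$ when $\eta+\delta\le1$, estimate (3.3) implies the one in [3], which has $\sigma/\delta$ in place of $\sigma/\alpha$. Part (a) requires neither (2.2) nor a source condition.

**Proof.** If $v_\alpha=w_\alpha$ or (3.1) holds, put $w=w_\alpha$ and $\rho=r$. Otherwise (3.2) holds, and we put $w=v_\alpha$ and $\rho=\|B_\sigma v_\alpha\|$. Then $|\rho-r|\le(\eta+\delta+\sigma)/r$, and $w$ solves (2.4), whose left side equals $t_\alpha(\rho^2-\langle B_\sigma w,B_\sigma u\rangle)\ge0$. In either case Lemma 2.1 applies, and

$$\|v_\alpha-u_*\|\le\|e\|_\alpha+C\Delta+\varepsilon. \tag{3.4}$$

(a) Here $\Delta\to0$. By (3.4), it suffices to show that every sequence of data and parameters as in (a) has a subsequence along which $\|e\|_\alpha\to0$.

By (2.3) and (2.5), $\|e\|\le\|e\|_\alpha\le\|u_*\|+C\Delta$. Put $D=I-Q$ and pass to a subsequence with weak limits $e\rightharpoonup x$ and $De\rightharpoonup y$. Since $D$ is a contraction commuting with $S$,

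$$\|A_\eta De\|\le\|A_\eta e\|\le\sqrt\mu\,\|e\|_\alpha\to0,$$

so $Ax=Ay=0$. From $D^2\le D\le S/\mu$ we get

$$\|Dy\|\le\|A_\eta y\|/\sqrt\mu\le\eta\|y\|/\sqrt\mu\to0.$$

Hence $\|y\|^2=\lim\langle e,Dy\rangle=0$, and so $Qe\rightharpoonup x$.

Next, $w\rightharpoonup u_*+x$ and $\|Bw\|\le\rho+\sigma\|w\|\to r$, so $u_*+x\in U$. Because $Ax=0$, this point belongs to $U_*$. As $u_*$ has the least norm in the convex set $U_*$, it follows that $\langle u_*,x\rangle\ge0$. Now (2.5) gives

$$\limsup\|e\|_\alpha^2\le-\lim\langle u_*,Qe\rangle=-\langle u_*,x\rangle\le0.$$

(b) By (2.5) and Lemma 3.1,

$$\|e\|_\alpha\le C\bigl(\alpha^{p/2}+\eta^{p/(p+2)}+\Delta\bigr),\qquad\text{where}\quad \Delta\le\frac{\eta+\delta}\alpha+\frac\sigma\alpha.$$

For the chosen $\alpha$, both $\alpha^{p/2}$ and $(\eta+\delta)/\alpha$ are constant multiples of $(\eta+\delta)^{p/(p+2)}$. Thus (3.4) yields (3.3). ∎

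**Remark (the misprint).** With the lower bound $1/(1+\beta\alpha)$ in (2.1), both assertions fail, even under the source condition. The following example is not used in the proof.

Let $a=\beta=p_0=1$, and let $g_\alpha(t)=1/(t+\alpha)$, except that $g_\alpha(t)=1/(1+\alpha)$ at $t=\alpha$. This family satisfies all the conditions printed in [3]. Let $\xi_0,\xi_1,\dots$ be an orthonormal basis of $H=F$, and let $G=\mathbb R$. For $j\ge1$ put $c_j=2^{-5^j}$, and define

$$A\xi_0=\xi_0,\qquad A\xi_j=c_{j+1}\xi_j,\qquad u_*=\xi_0+\sum_{j\ge1}c_j\xi_j,\qquad b=\xi_0-\sum_{j\ge1}c_j\xi_j.$$

Set $Bu=\langle b,u\rangle$, $r=Bu_*>0$ and $f=Au_*$. Then $U_*=\{u_*\}$, and the source condition holds for $0<p<1/5$.

Take exact data and $\alpha=c_{k+1}^2=c_k^{10}$. The operator $T$ is diagonal, and its entries give

$$\kappa:=Bs_\alpha(0)-r\ge\frac{c_k^2-\alpha}{1+\alpha}\ge\frac{c_k^2}2,\qquad \|T^{-1}b\|\ge\frac{c_{k+1}}{2\alpha}=\frac1{2c_k^5},$$

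$$\langle T^{-1}b,b\rangle\le\frac{\|b\|^2}{c_k^2}+\frac1\alpha\sum_{j>k}c_j^2\le\frac4{c_k^2}.$$

Since $w_\alpha=s_\alpha(0)-\kappa T^{-1}b/\langle T^{-1}b,b\rangle$ and $\|s_\alpha(0)\|\le\|u_*\|$, we get

$$\|w_\alpha\|\ge\frac1{16c_k}-\|u_*\|\to\infty\qquad(k\to\infty).$$

Exact data satisfy (1.2) with $\eta=\delta=\frac12\alpha^{(p+2)/2}$ and $\sigma=\delta^2$. For these levels, with $v_\alpha=w_\alpha$, either assertion of the theorem would give $w_\alpha\to u_*$.
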